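# On the Sample Complexity of Estimating the Best Halfspace Error under Unknown Log-Concave Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to *estimate* the error $\mathrm{OPT}$ of the best homogeneous halfspace in $\mathbb R^d$ when the labels are arbitrary and the marginal is an unknown isotropic log-concave distribution. Learning a good halfspace takes $\Omega(d)$ samples. We give a polynomial-time algorithm that outputs a number between $\mathrm{OPT}-\epsilon$ and $O(\mathrm{OPT})+\epsilon$ from $O(\epsilon^{-2}d^{1-\gamma})$ samples, where $\gamma=e^{-O(1/\epsilon)}$. We also prove that every constant-factor estimator must have $\gamma\le e^{-\Omega(1/\epsilon)}$. For strongly log-concave marginals the optimal $\gamma$ is $\epsilon^{\Theta(1)}$, and with stretched-exponential tails it is zero. Halfspaces with a threshold behave differently: the best approximation ratio attainable from $o(d)$ samples is $\ln(1/\mathrm{OPT})\pm O(1)$. Earlier sublinear results for the zero-one loss required Gaussian or rotation-invariant marginals.

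## 1 Introduction

Before paying for a large labeled data set, one would like to know whether the intended model can fit it. The usual way to find out is to train the model, and for a linear classifier in $\mathbb R^d$ this costs $\Omega(d)$ samples. Yet the error of the best classifier is a single number, and it may be cheaper to obtain than the classifier. This is known as estimating learnability [KV18], or as tolerant testing from samples.

For the squared loss the problem is well understood. Under isotropic covariates and a fourth-moment condition, $O(\sqrt d)$ samples suffice, whatever the labels are [Dic14, KV18]. These estimators use the closed form of the least-squares solution, which has no counterpart for the zero-one loss. Kong and Valiant [KV18] estimate the best classification error when the covariates are Gaussian and the labels follow a logistic model. They list this restriction among the main limitations of their work, and expect strong results for classification to need stringent assumptions on the data and the labels.

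Agnostic *learning* needs no assumption on the labels. Error $O(\mathrm{OPT})+\epsilon$ is achievable in polynomial time under every isotropic log-concave marginal [ABL17]. This leads to our question: *under the assumptions that suffice for agnostic learning, can the error of the best halfspace be approximated from $o(d)$ samples, and if so, from how many?*

Even the special case of deciding whether the error is zero or at least $\epsilon$ is not covered by known sublinear algorithms. It takes $\tilde O(\sqrt d)$ samples under the Gaussian distribution [BBBY12] and under unknown rotation-invariant distributions [Har19]. Both testers compare the norm of $\mathbb E[yx]$ with the value that a halfspace would produce. Under an unknown log-concave marginal that value is unavailable, and $\mathbb E[yx]$ need not point along the normal vector. Table 1 summarizes the situation.

**Table 1.** Sample complexity as a function of $d$, for fixed $\epsilon$. Log-concave marginals are isotropic and otherwise unknown.

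| Work | Marginal | Labels | Guarantee | Samples |
|---|---|---|---|---|
| [BBBY12] | standard Gaussian | arbitrary | error $0$ versus $\ge\epsilon$ | $\tilde O(\sqrt d)$ |
| [Har19] | rotation-invariant | arbitrary | error $0$ versus $\ge\epsilon$ | $\tilde O(\sqrt d)$ |
| [KV18] | Gaussian | logistic | $\mathrm{OPT}\pm\epsilon$ | $d^{1-c(\epsilon)}$ |
| Learning [ABL17, She21] | log-concave | arbitrary | $O(\mathrm{OPT})+\epsilon$ | $\Omega(d)$ |
| **Theorem 1** | log-concave | arbitrary | $O(\mathrm{OPT})+\epsilon$ | $d^{1-\exp(-\Theta(1/\epsilon))}$ |
| **Theorem 2** | strongly log-concave | arbitrary | $O(\mathrm{OPT})+\epsilon$ | $d^{1-\epsilon^{\Theta(1)}}$ |

### 1.1 Main results

Let $D$ be a distribution on $\mathbb R^d\times\{-1,1\}$. Write $\mathrm{err}(w,\theta)=\Pr(\mathrm{sign}(w\cdot x-\theta)\ne y)$ and $\mathrm{err}(w)=\mathrm{err}(w,0)$. Let
$$\mathrm{OPT}=\min_{\|w\|=1}\mathrm{err}(w),\qquad \mathrm{OPT}_{\rm aff}=\inf_{\|w\|=1,\ \theta\in\mathbb R}\mathrm{err}(w,\theta).$$
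A *$(K,\epsilon)$-estimate* is a number in $[\mathrm{OPT}-\epsilon,\ K\cdot\mathrm{OPT}+\epsilon]$.

**Assumption 1.** The marginal of $x$ is log-concave, with mean zero and identity covariance.

**Theorem 1 (Informal).** Under Assumption 1, for every large enough constant $K$, the number of samples necessary and sufficient for a $(K,\epsilon)$-estimate is $d^{1-\exp(-\Theta(1/\epsilon))}$. The upper bound is attained in polynomial time.

The exponent is governed by the tails of the marginal, and log-concave tails are the borderline case. The next assumption is used only where we say so.

**Assumption 2.** The density of $x$ is $e^{-V}$, where $V(x)-\frac\alpha2\|x\|^2$ is convex for a known constant $\alpha>0$.

**Theorem 2 (Informal).** Under Assumptions 1 and 2, the sample complexity is $d^{1-\epsilon^{\Theta(1)}}$. If instead one direction may have tails $e^{-c|z|^r}$ with $r<1$, then $d^{1-o(1)}$ samples are necessary for a fixed $\epsilon$.

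Halfspaces with a threshold can be learned to error $O(\mathrm{OPT}_{\rm aff})+\epsilon$ under Assumption 1 [Zhe26]. For estimation, the threshold has a price, which we determine up to an additive constant in the ratio.

**Theorem 3 (Informal).** Fix a small $\nu>0$. Under Assumption 1, $d^{1-\Omega_\nu(1)}$ samples distinguish $\mathrm{OPT}_{\rm aff}\le\nu$ from $\mathrm{OPT}_{\rm aff}\ge\nu(\ln\frac1\nu+34)$. Distinguishing it from $\mathrm{OPT}_{\rm aff}\ge\nu(\ln\frac1\nu-1)$ takes $\Omega_\nu(d)$ samples.

### 1.2 Overview of our techniques

**1) Evaluating a learner without finding its output.** Consider an iteration on the population whose updates are expectations of polynomials in earlier projections of $x$. We replace each factor of each monomial by an independent unbiased estimate, recursively. With batches of size $m\ll d$, the noise in these estimates is much longer than the signal. However, the noise is spread over all $d$ directions. If the recursion makes $L$ calls, the final scalar has variance $O((d/m)^L/d)$, so $m\approx d^{1-1/L}$ suffices.

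**2) Keeping the recursion small by localization.** We simulate a Perceptron that weights examples by a window of width $b$ around its current boundary. Under exponential tails, such a window needs a polynomial of degree $e^{O(1/b)}$, and degrees multiply along the iteration. We therefore shrink $b$ geometrically at every step, which gives $\sum_t1/b_t=O(1/\epsilon)$ and $L=e^{O(1/\epsilon)}$. Under Assumption 2 we expand in each past update separately. Recent updates are expensive to simulate but short, so low degree suffices for them. This gives $L=\mathrm{poly}(1/\epsilon)$.

**3) Noise that low moments cannot see.** Using a function analytic in the unit disc, we construct two patterns of label noise. Their total rates differ by any prescribed factor, yet their first $k$ moments agree, where $k=e^{\Omega(1/\epsilon)}$ under Laplace tails. A hybrid argument shows that $d^{1-2/k}$ samples cannot separate them once they are planted in a random direction.

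### 1.3 Related works

The closest works are [KV18] and [Har19]. Products of independent unbiased estimates are used in [Dic14, KV18]. Lee et al. [LKPMB23] combine them with polynomial approximation to estimate the optimal value of a linear bandit, which corresponds to one level of our recursion. Expanding an iterative algorithm over trees is standard in the analysis of message passing [BLM15].

Without distributional assumptions, testing halfspaces takes $\tilde\Omega(d)$ samples [BFH21]; see also [CFHPS26]. An $\tilde\Omega(d^{2/3})$ sample lower bound is known in the different, distribution-robust model [CFHS26].

Localization for adversarial noise is due to [ABL17], and its Perceptron form was developed in [YZ17, ZSA20, She21]. Our Lemma 12 is the correlation argument of Shen [She21], with a smooth window as in [DKTZ20]. Learners for halfspaces with a threshold appear in [DKM26, Zhe26].

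Slow polynomial approximation under exponential weights is classical [Lub07], and its consequences for learning were studied in [BS15]. Lemma 16 uses a generating function of Meixner–Pollaczek type; see [BK25] for related sharp results. Planting a moment-matching distribution in a hidden direction follows [DKS17], though our bounds hold against all algorithms. The use of analytic functions in Lemma 15 is the idea behind Krein's condition in the moment problem.

**Roadmap.** Section 2 fixes notation, Section 3 describes the estimator, and Section 4 states the guarantees. Section 5 concludes. The appendices contain the remaining proofs.

## 2 Preliminaries

The algorithm receives $\epsilon\in(0,1/2]$ and independent samples from $D$, where $d\ge2$. Labels may be randomized. Running time counts real arithmetic operations, and polynomial coefficients that depend only on $\epsilon$ and $\alpha$ are treated as precomputed.

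We write $\|w\|$ for the Euclidean norm and $\hat w=w/\|w\|$. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. The letters $c,C$ denote positive absolute constants that may change between occurrences. Where Assumption 2 is used, they may depend on $\alpha$.

Our window and its associated smooth sign function are
$$\phi(s)=\frac3{16\pi}\Big(\frac{\sin(s/8)}{s/8}\Big)^4,\qquad \Psi(s)=2\int_0^s\phi .$$
We have $0\le\phi\le1$ and $\int\phi=1$. Both $|s|\phi(s)$ and $|\Psi-\mathrm{sign}|$ are integrable. Moreover,
$$\phi(s)=\int_{-1/2}^{1/2}\chi(\omega)e^{i\omega s}\,d\omega, \tag{2.1}$$
where $\chi$ is $\frac3{16\pi}$ times the density of a sum of four independent uniform variables on $[-\frac18,\frac18]$. The function $\chi$ is twice continuously differentiable, and $\|(\omega^k\chi)''\|_{L^1}\le C(k+1)^22^{-k}$. Integrating by parts twice gives
$$|\phi^{(k)}(s)|\le \frac C{1+s^2}\quad\text{for all }k\ge0,\text{ with $C$ independent of }k. \tag{2.2}$$

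## 3 Main Algorithm

Let $0<c_1\le1\le C_1$ be the constants of Lemma 12, and set
$$\beta=\frac{c_1}{10^4C_1^2},\qquad\kappa=\frac{c_1\beta}8,\qquad\rho_t=(1-\kappa)^t,\qquad b_t=\beta\rho_t .$$
Let $T$ be the first index with $\rho_T\le c_0\epsilon$, for a small absolute constant $c_0$. The learner that we simulate has iterates $w_t=h_0+\dots+h_t$, where
$$h_0=\mathbb E[yx],\qquad h_{t+1}=\mathbb E\big[yx\,\phi(w_t\cdot x/b_t)\big]. \tag{3.1}$$

We replace its nonlinearities by polynomials. Let $F_t(s)=\phi(s/b_t)$ for $t<T$, and let $F_T(s)=\Psi(s/b_T)$. Call $(h_0,\dots,h_t)$ *regular* if $\|h_j\|\le\rho_j$ for all $j\le t$ and every point of the polygonal path through $w_0,\dots,w_t$ has norm in $[\frac1{16},2]$.

**Lemma 4.** There are polynomials $P_t(s_0,\dots,s_t)$, $0\le t\le T$, not depending on $D$ or $d$, such that for every regular $(h_0,\dots,h_t)$ and every unit vector $v$,
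$$\mathbb E\Big[(1+|v\cdot x|)\,\big|P_t(h_0\cdot x,\dots,h_t\cdot x)-F_t(w_t\cdot x)\big|\Big]\le\beta b_t. \tag{3.2}$$
The degree of $P_t$ in $s_j$ is at most $q_{t,j}=\lceil e^{C/\rho_t}\rceil$ under Assumption 1, and at most $q_{t,j}=\lceil C\rho_j^2/\rho_t^2\rceil$ under Assumptions 1 and 2. Define
$$L_0=1,\qquad L_{t+1}=1+\sum_{j\le t}q_{t,j}L_j,\qquad L=L_{T+1}. \tag{3.3}$$
Then $L\le e^{O(1/\epsilon)}$ in the first case and $L\le\epsilon^{-O(1)}$ in the second. In both cases $L\ge1/\epsilon$ and $\|P_t\|_1\le e^{O(L^2)}$.

The polynomial version of (3.1), together with its final score $S$, is
$$h_0=\mathbb E[yx],\quad h_{t+1}=\mathbb E\big[yx\,P_t(h_0\cdot x,\dots,h_t\cdot x)\big],\quad S=\mathbb E\big[y\,P_T(h_0\cdot x,\dots,h_T\cdot x)\big]. \tag{3.4}$$
These are deterministic functions of $D$. Algorithm 1 estimates $S$ without approximating any $h_t$ in norm. The number $A=e^{O(L^2)}$ below comes from Theorem 11 with $H=1$, and $C_2$ is a large constant.

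> **Algorithm 1: Main Algorithm**
>
> 1. Let $V,V'$ be the averages of $yx$ over two fresh batches of size $\lceil C\sqrt d\rceil$. If $V\cdot V'<1/40$, return $1/2$.
> 2. If $d<\exp(C_2L^3)$, run (3.1) with each expectation replaced by an average over $\lceil Cd/\epsilon\rceil$ fresh samples, and with $h_0$ projected onto the unit ball. Return the error of $w_T$ on $\lceil C/\epsilon^2\rceil$ fresh samples.
> 3. Otherwise set $m=\lceil100A\epsilon^{-2}d^{1-1/L}\rceil$ and return $\frac12\big(1-\mathrm{Sketch}(T+1)\big)$.

> **Algorithm 2: Sketch$(t)$**
>
> 1. Draw $m$ fresh samples $(x_i,y_i)$. If $t=0$, return $\frac1m\sum_iy_ix_i$.
> 2. For each $j<t$ and $1\le l\le q_{t-1,j}$, obtain $V_{j,l}$ from a new call to $\mathrm{Sketch}(j)$.
> 3. Write $P_{t-1}=\sum_{\mathbf k}a_{\mathbf k}\prod_js_j^{k_j}$, and put $\hat P(x)=\sum_{\mathbf k}a_{\mathbf k}\prod_j\prod_{l\le k_j}(V_{j,l}\cdot x)$.
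> 4. If $t\le T$, return $\frac1m\sum_iy_i\hat P(x_i)x_i$. If $t=T+1$, return $\frac1m\sum_iy_i\hat P(x_i)$.

The first step of Algorithm 1 removes instances on which the iteration cannot start. The second handles dimensions so small that learning is within the sample budget.

## 4 Performance Guarantee

**Theorem 5 (Main result).** There is an absolute constant $K_0$ such that, under Assumption 1, Algorithm 1 returns a $(K_0,\epsilon)$-estimate with probability at least $0.9$. It runs in time $\mathrm{poly}(d,1/\epsilon)$ and uses $O(\epsilon^{-2}d^{1-\gamma})$ samples, where $\gamma=e^{-C/\epsilon}$. If Assumption 2 also holds, one can take $\gamma=\epsilon^C$.

**Theorem 6 (Lower bounds).** Fix $K\ge1$ and $r\in(0,1)$, let $\epsilon$ be small enough in terms of $K$ and $r$, and let $d\to\infty$. An algorithm that returns a $(K,\epsilon)$-estimate with probability $2/3$ needs

1. at least $d^{1-\exp(-c_K/\epsilon)}$ samples, if it works under Assumption 1;
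2. at least $d^{1-C_K\epsilon^2}$ samples, if it works under the standard Gaussian marginal;
3. $d^{1-o(1)}$ samples, if it works under isotropic marginals that have density proportional to $e^{-c_r|z|^r}$ in one unknown direction and are independently Gaussian in the others.

The same bounds hold for $\mathrm{OPT}_{\rm aff}$.

**Remark 7.** The median of $O(\log\frac1\delta)$ runs of Algorithm 1 succeeds with probability $1-\delta$. The lower bounds allow unlimited computation. Their instances have bounded noise: each label agrees with a fixed homogeneous halfspace with probability at least $3/4$.

### 4.1 Halfspaces with a threshold

**Theorem 8.** Consider distributions satisfying Assumption 1.

1. There is an algorithm that uses $O_\epsilon(d^{1-\gamma})$ samples, where $\gamma=\exp(-\epsilon^{-O(1)})$, and $O_\epsilon(d^2)$ time. With probability at least $0.9$, its output $\hat e$ satisfies
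$$\mathrm{OPT}_{\rm aff}-\epsilon\le\hat e\le\mathrm{OPT}_{\rm aff}\Big(\ln\frac1{\mathrm{OPT}_{\rm aff}}+33\Big)+\epsilon .$$
2. For every small enough $\nu>0$, distinguishing $\mathrm{OPT}_{\rm aff}\le\nu$ from $\mathrm{OPT}_{\rm aff}\ge\nu(\ln\frac1\nu-1)$ with probability $2/3$ takes $\Omega_\nu(d)$ samples.

In particular, halfspaces are testable from sublinearly many samples. A matching qualification is that the $\tilde O(\sqrt d)$ bound of [Har19] does not extend to unknown log-concave marginals.

**Corollary 9.** Under Assumption 1, for every $\epsilon$ there is $\gamma>0$ such that $O_\epsilon(d^{1-\gamma})$ samples distinguish $\mathrm{OPT}_{\rm aff}=0$ from $\mathrm{OPT}_{\rm aff}\ge\epsilon$. Conversely, for every $\gamma>0$ there is $\epsilon>0$ such that this task needs $d^{1-\gamma}$ samples for all large $d$.

### 4.2 Proof of Theorem 5

The proof combines two results, one on the iteration and one on Sketch. Both hold under Assumption 1 and are proved in Appendix A.

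**Theorem 10.** Let $h_0,\dots,h_T$ satisfy $\frac18\le\|h_0\|\le1$ and $\|h_0-\mathbb E[yx]\|\le\frac1{100}$. Suppose that for each $t<T$ such that $(h_0,\dots,h_t)$ is regular,
$$\big\|h_{t+1}-\mathbb E[yx\,\phi(w_t\cdot x/b_t)]\big\|\le\beta b_t. \tag{4.1}$$
Then $(h_0,\dots,h_T)$ is regular and $\mathrm{err}(w_T)\le C(\mathrm{OPT}+\rho_T)$.

**Theorem 11.** Let $P_0,\dots,P_T$ be any polynomials with degree bounds $q_{t,j}\ge1$. Define $L_t$, $h_t$ and $S$ by (3.3) and (3.4). Suppose that $m\le d$, and that $\|h_t\|\le H$ for all $t\le T$, where $H\ge1$. Put
$$A=L\,(2H^2)^L(2eL)^{2L}\max\{1,\ \max_t\|P_t\|_1^2\}.$$
Then $\mathrm{Sketch}(t)$ uses $mL_t$ samples. Its mean is $h_t$ for $t\le T$ and $S$ for $t=T+1$. Its variance in every unit direction is at most $(Ad/m)^{L_t}/d$.

The same holds if the coefficients depend on the label, with $\|P_t\|_1=\sum_{\mathbf k}\max_y|a_{\mathbf k}(y)|$.

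*Proof of Theorem 5.* Let $u$ be a unit vector with $\mathrm{err}(u)=\mathrm{OPT}$. By Lemma 18 and Cauchy–Schwarz,
$$u\cdot\mathbb E[yx]\ge\mathbb E|u\cdot x|-2\sqrt{\mathrm{OPT}}\ge\tfrac14-2\sqrt{\mathrm{OPT}},\qquad\|\mathbb E[yx]\|\le1. \tag{4.2}$$

*Step 1.* If $V,V'$ are independent with mean $h$ and covariance at most $\sigma^2I$, then
$$\mathbb E[V\cdot V']=\|h\|^2,\qquad\mathrm{Var}(V\cdot V')\le d\sigma^4+2\sigma^2\|h\|^2. \tag{4.3}$$
So with probability $0.99$, the first step estimates $\|\mathbb E[yx]\|^2$ to within $1/200$. If it returns $1/2$, then (4.2) gives $10^{-3}\le\mathrm{OPT}\le1/2$, and the answer is valid. Otherwise $\|\mathbb E[yx]\|\ge0.14$, which we now assume. Set $\gamma=1/(C_2L^3)$. By Lemma 4, this has the claimed size.

*Step 2.* Let $m'=\lceil Cd/\epsilon\rceil$. Given a regular past, Lemma 19 bounds the mean squared error of $h_{t+1}$ by $O(db_t/m')$. Hence (4.1) fails with probability $O(d/(m'b_t))$. The mean squared error of $h_0$ is at most $d/m'$. Since $\sum_{t\le T}1/b_t=O(1/\epsilon)$, the hypotheses of Theorem 10 hold with probability $0.99$.

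The last batch estimates $\mathrm{err}(w_T)$ to within $\epsilon/2$ with probability $0.99$, so the answer is valid when $c_0$ is small. The step uses $O(d/\epsilon^2)$ samples, and $d\le e\,d^{1-\gamma}$ in this case.

*Step 3.* By (3.2), the sequence (3.4) satisfies the hypotheses of Theorem 10. It is therefore regular, and $\mathrm{OPT}\le\mathrm{err}(w_T)\le C(\mathrm{OPT}+\rho_T)$. By (3.2) for $t=T$ and Lemma 19 applied to $|\Psi-\mathrm{sign}|$,
$$\big|S-(1-2\,\mathrm{err}(w_T))\big|\le Cb_T .$$
Since $d\ge\exp(C_2L^3)$, the number of samples satisfies
$$mL\le e^{O(L^2)}d^{1-1/L}\le d^{1-1/(2L)}\le d^{1-\gamma}.$$
Theorem 11 with $H=1$ shows that $\mathrm{Sketch}(T+1)$ has mean $S$ and variance at most $\epsilon^2/100$. Chebyshev's inequality now gives a valid answer with probability $0.99$. There are $L$ calls, and each polynomial has at most $2^L\le d$ monomials, so the running time is polynomial. ∎

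## 5 Conclusion and Future Works

Under unknown isotropic log-concave marginals and arbitrary labels, the error of the best homogeneous halfspace can be approximated from fewer samples than learning requires. The optimal exponent is $1-e^{-\Theta(1/\epsilon)}$. With a threshold, the optimal sublinear approximation ratio is $\ln(1/\mathrm{OPT}_{\rm aff})\pm O(1)$.

The results are asymptotic in $d$, and we have not optimized the constants. The smallest possible $K_0$ under Assumption 1 remains open, as do the exact power of $\epsilon$ under Assumption 2 and the optimal exponent in Theorem 8. It would also be interesting to know whether exact knowledge of a log-concave marginal improves the exponent in Theorem 5.

## A Proof Details

Assumption 1 is in force everywhere except in Section A.4.

### A.1 Analysis of the iteration

Let $u$ be a unit vector with $\mathrm{err}(u)=\nu:=\mathrm{OPT}$.

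**Lemma 12.** There are absolute constants $0<c_1\le1\le C_1$ with the following property. Let $\|w\|\in[\frac1{16},2]$, $b\in(0,1]$ and $g=\frac1b\mathbb E[yx\,\phi(w\cdot x/b)]$. Then
$$\|g\|\le C_1,\qquad|\hat w\cdot g|\le C_1b,\qquad u\cdot g\ge-C_1\sqrt{\nu/b}.$$
If $u\cdot w\ge0$, then also
$$(u-\hat w)\cdot g\ge\big(c_1-C_1\sqrt{\nu/b}\big)\|u-\hat w\|-C_1b .$$

*Proof.* Let $\mu$ be the measure with density $\frac1b\phi(w\cdot x/b)$ with respect to $D$. By Lemma 19, $\mu$ has mass at most $C$, and $\int(v\cdot x)^2d\mu\le C$ for unit $v$. This bounds $\|g\|$. Lemma 19 applied to $|s|\phi(s)$ gives $\int|\hat w\cdot x|\,d\mu\le Cb$, which bounds $|\hat w\cdot g|$.

Let $g^\circ=\int\mathrm{sign}(u\cdot x)\,x\,d\mu$. As above, $|\hat w\cdot g^\circ|\le Cb$. The event $y\ne\mathrm{sign}(u\cdot x)$ has $\mu$-mass at most $\nu/b$, so Cauchy–Schwarz gives $\|g-g^\circ\|\le C\sqrt{\nu/b}$.

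Let $\vartheta$ be the angle between $u$ and $w$. In suitable planar coordinates, $\hat w\cdot x=z_1$ and $u\cdot x=z_1\cos\vartheta+z_2\sin\vartheta$. By Lemma 18, the density of $(z_1,z_2)$ is at least $c$ on $[-r,r]^2$, where $r=1/13$. Pairing $z_2$ with $-z_2$ shows that $\int_{-r}^r|z_1\cos\vartheta+z_2\sin\vartheta|\,dz_2\ge r^2\sin\vartheta$. Also,
$$\frac1b\int_{-r}^r\phi(\|w\|z_1/b)\,dz_1\ge\frac12\int_{-r/16}^{r/16}\phi .$$
Hence $u\cdot g^\circ=\int|u\cdot x|\,d\mu\ge c\sin\vartheta\ge0$. Finally, $\|u-\hat w\|\le\sqrt2\sin\vartheta$ when $\vartheta\le\pi/2$. The last two claims follow by writing $g=g^\circ+(g-g^\circ)$. ∎

*Proof of Theorem 10.* We use $\sum_tb_t\le8/c_1$ and the elementary inequality
$$\|w\|+\hat w\cdot h\le\|w+h\|\le\|w\|+\hat w\cdot h+\frac{\|h\|^2}{2\|w\|}. \tag{A.1}$$

*Regularity.* Suppose that $(h_0,\dots,h_t)$ is regular. By (4.1), $h_{t+1}=b_t(g_t+e_t)$, where $g_t$ is as in Lemma 12 and $\|e_t\|\le\beta$. Thus $\|h_{t+1}\|\le2C_1b_t\le\rho_{t+1}$. By (A.1), the norm changes along the segment from $w_t$ to $w_{t+1}$ by at most
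$$b_t(C_1b_t+\beta)+32C_1^2b_t^2\le34C_1^2\beta b_t.$$
These bounds sum to less than $1/16$. Since $\|w_0\|\in[\frac18,1]$, regularity follows by induction.

*Convergence while the window is wide.* Let $s$ be the first index such that $s=T$ or $C_1\sqrt{\nu/b_s}>\beta$. Write $\delta_t=\|u-\hat w_t\|$. We claim that $\delta_s\le6\rho_s$. This is trivial for $s=0$, so let $s\ge1$.

Then $\nu\le\beta^3$, and (4.2) gives $u\cdot w_0\ge1/8$. For $t<s$, Lemma 12 gives $u\cdot h_{t+1}\ge-2\beta b_t$. Hence $u\cdot w_t\ge\frac18-16\beta/c_1>0$ for all $t\le s$. Applying Lemma 12 again, for $t<s$,
$$(u-\hat w_t)\cdot h_{t+1}\ge b_t\big(\tfrac12c_1\delta_t-C_1b_t\big).$$
Let $\Phi_t=\|w_t\|-u\cdot w_t=\frac12\|w_t\|\delta_t^2$, so that $\delta_t^2/32\le\Phi_t\le\delta_t^2$. By (A.1),
$$\Phi_{t+1}\le\Phi_t-\tfrac12c_1\beta\rho_t\sqrt{\Phi_t}+33C_1^2\beta^2\rho_t^2 .$$
We have $\Phi_0\le1=\rho_0^2$. If $\Phi_t\le\rho_t^2$, then $\rho_t\sqrt{\Phi_t}\ge\Phi_t$, and so
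$$\Phi_{t+1}\le(1-\tfrac12c_1\beta)\rho_t^2+\tfrac14c_1\beta\rho_t^2=(1-2\kappa)\rho_t^2\le\rho_{t+1}^2.$$
This proves the claim.

*The remaining steps.* Regularity gives $\|w_T-w_s\|\le\rho_s/\kappa$, so $\delta_T\le(6+32/\kappa)\rho_s$. By the definition of $s$, we have $\rho_s\le\max\{\rho_T,\ C_1^2\nu/\beta^3\}$. Lemma 18(3) now yields $\mathrm{err}(w_T)\le\nu+C\delta_T\le C(\nu+\rho_T)$. ∎

### A.2 Analysis of Sketch

*Proof of Theorem 11.* The sample count follows from (3.3). Put $\lambda_t=(Ad/m)^{L_t}\ge1$. We prove the other claims by induction on $t$. For $t=0$, the variance in a unit direction is at most $1/m\le\lambda_0/d$.

Let $t\ge1$ and fix a unit vector $v$. Fix one monomial of $P_{t-1}$, with its coefficient $a(y)$ scaled so that $|a(y)|\le1$. It uses independent vectors $V_1,\dots,V_k$, where $k\le L-1$. By induction, $V_l$ has the required mean and has covariance at most $(\lambda^{(l)}/d)I$, where $\lambda^{(l)}=\lambda_j$ if $V_l$ comes from $\mathrm{Sketch}(j)$. In particular,
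$$\mathbb E\|V_l\|^2\le H^2+\lambda^{(l)}\le2H^2\lambda^{(l)}.$$

Let $f(x,y)=y\,a(y)(v\cdot x)$ if $t\le T$, and $f(x,y)=y\,a(y)$ if $t=T+1$. The monomial contributes
$$Z=\frac1m\sum_if(x_i,y_i)\prod_l(V_l\cdot x_i).$$
Put $M=(2eL)^L$. Hölder's inequality and Lemma 18(1) give, for all fixed vectors $v_l$,
$$\Big\|f\prod_l(v_l\cdot x)\Big\|_{L^2(D)}\le M\prod_l\|v_l\|. \tag{A.2}$$
Hence
$$\mathbb E\,\mathrm{Var}(Z\mid V_1,\dots,V_k)\le \frac{M^2(2H^2)^k}{m}\prod_l\lambda^{(l)}.$$

The conditional mean $\mathbb E[Z\mid V_1,\dots,V_k]$ is multilinear in $V_1,\dots,V_k$. By independence, its expectation is the corresponding term of (3.4), which proves unbiasedness. With all vectors but $V_l$ fixed, it is a linear function of $V_l$, and by (A.2) its coefficient vector has norm at most $M\prod_{l'\ne l}\|V_{l'}\|$. The Efron–Stein inequality gives
$$\mathrm{Var}\big(\mathbb E[Z\mid V_1,\dots,V_k]\big)\le\sum_l\frac{\lambda^{(l)}}dM^2\prod_{l'\ne l}2H^2\lambda^{(l')}\le\frac{kM^2(2H^2)^k}{d}\prod_l\lambda^{(l)} .$$

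By (3.3), $\prod_l\lambda^{(l)}\le(Ad/m)^{L_t-1}$. Since $m\le d$, the two bounds add up to
$$\mathrm{Var}(Z)\le \frac{LM^2(2H^2)^L}{m}(Ad/m)^{L_t-1}.$$
Summing standard deviations over the monomials multiplies this bound by at most $\|P_{t-1}\|_1^2$. The result is at most $\frac Am(Ad/m)^{L_t-1}=\lambda_t/d$. ∎

### A.3 Analysis for halfspaces with a threshold

The logarithm in Theorem 8 comes from the following inequality. It bounds the mass of a tail whose correlation with the label has been cancelled by noise.

**Lemma 13.** Let $\xi$ be a real log-concave random variable with mean zero, and let $s<0$. Let $y\in\{-1,1\}$ equal $\mathrm{sign}(\xi-s)$ outside an event $N$ of probability $\nu$. Then
$$\Pr(\xi<s)\le\nu\ln\frac1\nu+32\nu+\frac{4\,|\mathbb E[\xi y]|}{|s|}.$$

*Proof.* Let $q=\Pr(\xi<s)$, which we may assume is positive. Let $\ell=\mathbb E[-\xi\mid\xi<s]\ge|s|$ and $M=\ell/(1-q)$.

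Conditioned on $\xi\ge s$, the variable $|\xi-s|$ is log-concave with mean $|s|+q\ell/(1-q)\le M$. Conditioned on $\xi<s$, it is log-concave with mean $\ell-|s|\le M$. Lemma 20 gives $\mathbb E(|\xi-s|-a)_+\le Me^{-a/M}$ for $a\ge0$. Take $a=M\ln\frac1\nu$ and use $|\xi|\le|\xi-s|+M$. This yields
$$\mathbb E\big[|\xi|\mathbf 1_N\big]\le Mh,\qquad h:=\nu\big(\ln\tfrac1\nu+2\big),$$
which is also true for $\nu=0$.

Since $\mathbb E[\xi\,\mathrm{sign}(\xi-s)]=2q\ell$, we get $2q\ell\le|\mathbb E[\xi y]|+2Mh$. With $\Delta=|\mathbb E[\xi y]|/|s|$, this implies
$$q(1-q)\le h+\Delta/2.$$
By Lemma 18(4), $1-q\ge1/e$. So $q^2\le ehq+e\Delta/2$, and hence $q^2\le e^2h^2+e\Delta$. The function $\nu(\ln\frac1\nu+2)^2$ increases on $(0,1]$, so $h^2\le4\nu$. Substituting into $q=q(1-q)+q^2$ completes the proof. ∎

*Proof of Theorem 8, part 1.* Let $\tau=c\epsilon^3$, and let $G$ be an independent standard normal variable. Let $\mathcal F$ be the set of functions $F:\mathbb R\times\{-1,1\}\to[-1,1]$ that are $\frac1\tau$-Lipschitz in the first argument. It contains $(s,y)\mapsto\mathbb Ef(s+\tau G,y)$ for every measurable $f$ with $|f|\le1$. Lemma 17 provides a finite set $\mathcal P$ of polynomials such that each $F\in\mathcal F$ has some $p_F\in\mathcal P$ with
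$$|F(s,y)-p_F(s,y)|\le\tfrac\tau{100}e^{|s|/8}.$$

*The estimator.* A *program* is a sequence $p_1,\dots,p_J\in\mathcal P$ with $0\le J\le2/\tau^2$. Its output is $w=v_J$, where
$$v_0=0,\qquad v_j=v_{j-1}+\tau\,\mathbb E\big[x\,p_j(v_{j-1}\cdot x,y)\big].$$
Let
$$R(w,\theta)=\Pr\big(\mathrm{sign}(w\cdot x+\tau G-\theta)\ne y\big)=\mathbb EF_\theta(w\cdot x,y),$$
where $F_\theta\in\mathcal F$. For every program and every $\theta\in\tau^2\mathbb Z\cap[-\frac2\tau,\frac2\tau]$, estimate $\|w\|^2$ to within $1$ and $\mathbb E\,p_{F_\theta}(w\cdot x,y)$ to within $\tau$. Discard the programs whose first estimate exceeds $5$. Return the smallest remaining second estimate.

*Cost.* Each program has the form (3.4) with label-dependent coefficients, where $h_j=v_j-v_{j-1}$ and $h_0$ is unused. By Lemma 17, $L\le\exp(\epsilon^{-O(1)})$. By induction and Lemma 18(1), every $\|h_j\|$ is bounded by a function of $\epsilon$.

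Estimate the score by Sketch. Estimate $\|w\|^2$ by the inner product of two independent copies of $\sum_{j=1}^J\mathrm{Sketch}(j)$. Take $m=\lceil C_\epsilon d^{1-1/(2L)}\rceil$. By Theorem 11 and (4.3), a large $C_\epsilon$ makes all variances smaller than any prescribed function of $\epsilon$. There are $O_\epsilon(1)$ estimates, so Chebyshev's inequality and a union bound give the required accuracy. If $m>d$, then $d=O_\epsilon(1)$, and we minimize the empirical error exhaustively instead.

*The output is not too small.* A retained program has $\|w\|\le4$, so $\mathbb Ee^{|w\cdot x|/8}\le4$. Its second estimate is therefore within $2\tau$ of $R(w,\theta)$. Also $R(w,\theta)\ge\mathrm{OPT}_{\rm aff}$, since it is an average of errors of halfspaces or of constant classifiers.

*The output is not too large.* Choose a unit vector $u$ and $|\theta|\le1/\tau$ with $\mathrm{err}(u,\theta)\le\mathrm{OPT}_{\rm aff}+2\tau$. This is possible by Chebyshev's inequality.

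Suppose that $\|u-v\|\le1$ and that some $F\in\mathcal F$ has $(u-v)\cdot\mathbb E[xF(v\cdot x,y)]>\tau$. The vector $\mathbb E[xF]$ has norm at most $1$, and $\mathbb E[xp_F]$ is within $\tau/50$ of it. So a step with $p_F$ decreases $\|u-v\|^2$ by at least $\tau^2/2$. Since $\|u-v_0\|=1$, some program has an output $w$ with $\|w\|\le2$ and
$$\mathbb E\big[((u-w)\cdot x)\,F(w\cdot x,y)\big]\le\tau\quad\text{for all }F\in\mathcal F .$$
This program is retained.

Put $z=u\cdot x$ and $a=w\cdot x+\tau G$. The last display implies $\mathbb E[(z-a)f(a,y)]\le2\tau$ for every measurable $f$ with $|f|\le1$. Let $\mu(a)=\mathbb E[z\mid a]$ and $\xi=z-\mu(a)$. Taking $f=\mathrm{sign}(\mu(a)-a)$ and then $f=y\,\mathrm{sign}(\mathbb E[(z-a)y\mid a])$ gives
$$\mathbb E|\mu(a)-a|\le2\tau,\qquad\mathbb E\big|\mathbb E[\xi y\mid a]\big|\le4\tau. \tag{A.3}$$
The pair $(z,a)$ has a log-concave density, so $\xi$ is log-concave given $a$.

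Let $N$ be the event that $y\ne\mathrm{sign}(z-\theta)$ or $|z-\theta|\le2\sqrt\tau$. Then $\Pr(N)\le\mathrm{OPT}_{\rm aff}+6\sqrt\tau$. Let $\Gamma(\nu)=\nu(\ln\frac1\nu+33)$.

Condition on a value $a>\theta$ with $|\mu(a)-a|\le\sqrt\tau$. Apply Lemma 13 with $s=\theta-2\sqrt\tau-\mu(a)\le-\sqrt\tau$. The event $y=-1$ is contained in $\{\xi<s\}\cup N$, so
$$\Pr\big(y\ne\mathrm{sign}(a-\theta)\mid a\big)\le\Gamma(\Pr(N\mid a))+\frac{4\,|\mathbb E[\xi y\mid a]|}{\sqrt\tau}.$$
The case $a<\theta$ is symmetric. By (A.3), the event $|\mu(a)-a|>\sqrt\tau$ has probability at most $2\sqrt\tau$. The function $\Gamma$ is concave and increasing on $[0,1]$ with $\Gamma(0)=0$. Averaging over $a$ therefore gives
$$R(w,\theta)\le\Gamma(\mathrm{OPT}_{\rm aff})+\Gamma(6\sqrt\tau)+18\sqrt\tau .$$
Rounding $\theta$ to the grid costs at most $\tau$, and estimation costs at most $2\tau$. For $\tau=c\epsilon^3$ with $c$ small, the additive terms total at most $\epsilon$. ∎

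### A.4 Lower bounds

Let $p_G$ be the standard normal density. Given a law $Q$ of $(z,y)\in\mathbb R\times\{-1,1\}$ and a unit vector $u$, let $Q^u$ be the law of $(zu+g,y)$. Here $g$ is an independent standard Gaussian vector in $u^\perp$. If $z$ is log-concave with mean zero and variance one, then $Q^u$ satisfies Assumption 1.

We use the standard identity
$$\mathbb E_{x\sim N(0,I)}[f(u\cdot x)f(u'\cdot x)]=\sum_j\hat f(j)^2(u\cdot u')^j, \tag{A.4}$$
where $u,u'$ are unit vectors and $\hat f(j)$ are the coefficients of $f\in L^2(p_G)$ in the orthonormal Hermite basis.

**Lemma 14.** Fix $k\ge4$, and fix laws $Q_0,Q_1$ with densities $Q_i(z,y)$ and finite moments of all orders. Suppose that for each $y$, the function $f_y=(Q_0(\cdot,y)-Q_1(\cdot,y))/p_G$ is bounded and is orthogonal in $L^2(p_G)$ to all polynomials of degree less than $k$. Let $u$ be uniform on the sphere and let $n\le d^{1-2/k}$. Then the laws of $n$ samples from $Q_0^u$ and from $Q_1^u$, averaged over $u$, are at total variation distance $o(1)$ as $d\to\infty$.

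*Proof.* Switch the samples from $Q_0^u$ to $Q_1^u$ one at a time. When switching sample $i$, reveal $(x_j,z_j,y_j)$ for all $j\ne i$. These data and $u$ have the same joint law before and after the switch.

The constraints $u\cdot x_j=z_j$ determine the projection $u_0$ of $u$ onto the span of the revealed points. By rotation invariance, the conditional law of $u$ is that of $u_0+\sqrt{1-\|u_0\|^2}\,v$, where $v$ is uniform on the unit sphere of the orthogonal complement.

Let $\mathbf z=(z_j)_{j\ne i}$. The Gram matrix of the revealed points is $\mathbf z\mathbf z^\top+W$, where $W$ is an independent standard Wishart matrix of order $n-1$ with $d-1$ degrees of freedom. Thus
$$\|u_0\|^2=\mathbf z^\top(\mathbf z\mathbf z^\top+W)^{-1}\mathbf z\le\mathbf z^\top W^{-1}\mathbf z.$$
Given $\mathbf z$, the right side is distributed as $\|\mathbf z\|^2/\chi^2_{d-n+1}$ [Mui82, Theorem 3.2.12]. Hence $\mathbb E\|u_0\|^{2k}=O((n/d)^k)$. Two conditionally independent copies $u,u'$ satisfy $|u\cdot u'|\le\|u_0\|^2+|v\cdot v'|$, so
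$$\mathbb E|u\cdot u'|^k=O\big((n/d)^k+d^{-k/2}\big)=O(d^{-2}).$$

Relative to $N(0,I)$, the two conditional densities of sample $i$ differ by $\mathbb E_u[f_y(u\cdot x)]$, where $u$ follows its conditional law. By (A.4), the squared $L^2$ norm of this difference is at most $\|f_y\|^2_{L^2(p_G)}\,\mathbb E_{u,u'}|u\cdot u'|^k$. By Cauchy–Schwarz and Jensen's inequality, one switch costs $O(1/d)$ in total variation. The $n$ switches cost $O(n/d)=o(1)$. ∎

**Lemma 15.** Let $p$ be an even positive density that is nonincreasing on $[0,\infty)$. Let $k\ge4$, $\sigma\in(0,1)$ and $0<h\le R/2$. Let $\Lambda$ be analytic in the unit disc, continuous on its closure, and real on $[-1,1]$. Suppose that for all $\vartheta\in[0,\pi/2]$, with $\zeta=e^{2i\vartheta}$ and $z=R\sin\vartheta$,
$$\mathrm{Re}\,\Lambda(\zeta)\ge\ln\frac{p(0)}{p(z)},\qquad\frac{2kz}R+|\Lambda(\zeta)|\le\sigma\Big(1+\frac zh\Big). \tag{A.5}$$
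Then there is an odd function $f$, supported in $[-R,R]$, such that $|f|\le p/4$ and $\int z^jf(z)\,dz=0$ for $0\le j<k$. Its negative and positive parts satisfy
$$2\int_0^\infty f_-\le3\sqrt\sigma\,p(0)h,\qquad2\int_0^\infty f_+\ge\big(\tfrac1{10}-3\sqrt\sigma\big)p(0)h .$$

*Proof.* Let
$$U(\zeta)=\Big(\frac{1+\zeta}{1+\zeta+(R/h)(1-\zeta)}\Big)^2.$$
Its only pole lies outside the closed unit disc. At $\zeta=e^{2i\vartheta}$ it equals $(1-is)^{-2}$, where $s=(R/h)\tan\vartheta$. Define
$$f(R\sin\vartheta)=\frac{p(0)}4\,\mathrm{Im}\big(\zeta^ke^{-\Lambda(\zeta)}U(\zeta)\big),\qquad|\vartheta|\le\pi/2,$$
and let $f=0$ outside $[-R,R]$. The function $f$ is odd because $\Lambda$ and $U$ have real Taylor coefficients. Since $|U|\le1$ on the circle, (A.5) gives $|f|\le p/4$.

The even moments vanish by symmetry. For odd $j<k$,
$$\int z^jf(z)\,dz=R^{j+1}\int_{-\pi/2}^{\pi/2}f(R\sin\vartheta)\sin^j\vartheta\cos\vartheta\,d\vartheta .$$
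The factor $\sin^j\vartheta\cos\vartheta$ is a combination of $e^{2il\vartheta}$ with $|l|\le(j+1)/2<k$. The factor $f(R\sin\vartheta)$ has only frequencies $|l|\ge k$ on this interval. So the integral is zero.

For $z\in[0,R)$ we have $s\ge z/h$, $|U|=1/(1+s^2)$ and $\mathrm{Im}\,U=2s/(1+s^2)^2\ge0$. For $z\in[h/2,h]$ we have $s\in[1/2,2/\sqrt3]$, and so $\mathrm{Im}\,U\ge2/5$. Hence $\int_0^R\mathrm{Im}\,U\,dz\ge h/5$.

Since $|\zeta-1|=2z/R$ and $\mathrm{Re}\,\Lambda\ge0$, condition (A.5) gives
$$|\zeta^ke^{-\Lambda}-1|\le\min\{2,\ \sigma(1+z/h)\}\le\sqrt{2\sigma(1+z/h)}.$$
Therefore
$$\int_0^R\Big|\frac{4f}{p(0)}-\mathrm{Im}\,U\Big|\,dz\le h\sqrt{2\sigma}\int_0^\infty\frac{\sqrt{1+t}}{1+t^2}\,dt\le6h\sqrt\sigma .$$
Both claimed bounds follow. ∎

*Proof of Theorem 6.* Let $p$ be one of the unit-variance densities below. Set $\sqrt\sigma=1/(120K)$ and $h=60\epsilon/p(0)$, and let $f$ come from Lemma 15.

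Draw $z\sim p$ and label it $\mathrm{sign}(z)$. Under $Q_0$, flip the label with probability $f_-(|z|)/p(z)$. Under $Q_1$, flip it with probability $f_+(|z|)/p(z)$. Then $Q_0(z,y)-Q_1(z,y)=yf(z)$, so Lemma 14 applies.

All flip probabilities are at most $1/4$, so $\mathrm{sign}(u\cdot x)$ is Bayes optimal in both cases. Thus $\mathrm{OPT}=\mathrm{OPT}_{\rm aff}$ equals $\nu_0=2\int_0^\infty f_-$ under $Q_0^u$ and $\nu_1=2\int_0^\infty f_+$ under $Q_1^u$. By Lemma 15,
$$\nu_1-K\nu_0\ge p(0)h/20=3\epsilon.$$
A $(K,\epsilon)$-estimate separates the two cases, so it needs more than $d^{1-2/k}$ samples. It remains to satisfy (A.5) with a large $k$.

*Gaussian tails.* Take $\Lambda=R^2(1-\zeta)/4$. Then $\mathrm{Re}\,\Lambda=z^2/2$ and $|\Lambda|=Rz/2$. Condition (A.5) holds with $R=\sigma/h$ and $k=\lfloor\sigma^2/(4h^2)\rfloor$. This proves part 2.

*Stretched-exponential tails.* Take $R=k$ and $\Lambda=B\,(R(1-\zeta)/2)^r$, using the principal branch. The number $R(1-\zeta)/2$ has modulus $z$ and nonnegative real part. Hence
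$$\mathrm{Re}\,\Lambda\ge B\cos(\pi r/2)\,z^r\ge B(1-r)z^r,\qquad|\Lambda|=Bz^r\le Bh^r(1+z/h).$$
The second condition in (A.5) therefore holds whenever
$$2h+Bh^r\le\sigma. \tag{A.6}$$
For $p\propto e^{-c_r|z|^r}$, take $B=c_r/(1-r)$. Then (A.6) holds for small $\epsilon$, whatever $k$ is. This proves part 3.

*Laplace tails.* For $p(z)=e^{-\sqrt2|z|}/\sqrt2$, use the same $R$ and $\Lambda$ with
$$k=\lceil e^{\sigma/(20h)}\rceil,\qquad r=1-\frac1{\ln k},\qquad B=4\ln k.$$
For $z\le k$ we have $z\le ez^r$, so $\mathrm{Re}\,\Lambda\ge4z^r\ge\sqrt2z$. As $h\to0$, we have $h^r=(1+o(1))h$ and $Bh^r\to\sigma/5$. So (A.6) holds for small $\epsilon$. This proves part 1. ∎

*Proof of Theorem 8, part 2.* Let $X$ have density proportional to $e^{-s}$ on $[0,M+1]$, where $M$ is large. Its mean $\mu$ lies in $(\frac12,1)$. Let $\nu=\Pr(X\ge M)\in[e^{-M-1},e^{-M}]$. By continuity, every small $\nu$ arises in this way. Choose $a\in(0,\mu)$ with
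$$\mathbb E\big[(\mu-X)\mathbf 1_{X\le a}\big]=\mathbb E\big[(X-\mu)\mathbf 1_{X\ge M}\big].$$
Such an $a$ exists and tends to zero as $M\to\infty$, because the right side tends to zero. The left side is at most $\Pr(X\le a)$, and the right side is at least $(M-1)\nu$.

Let $y=1$ exactly when $X\le a$ or $X\ge M$. Then $\pi_1=\Pr(y=1)$ satisfies
$$\nu(\ln\tfrac1\nu-1)\le M\nu\le\pi_1<\tfrac12.$$
Let $z$ be $X$ standardized, and let $Q$ be the law of $(z,y)$. By construction $\mathbb E[z\mid y]=0$, and $Q^u$ has $\mathrm{OPT}_{\rm aff}\le\nu$.

Let $D_0$ have $x\sim N(0,I)$ and an independent label with $\Pr(y=1)=\pi_1$. It has $\mathrm{OPT}_{\rm aff}=\pi_1$. The density of $Q^u$ relative to $D_0$ is $\ell_y(u\cdot x)$, where $\ell_y$ is bounded, $\hat\ell_y(0)=1$ and $\hat\ell_y(1)=0$. For uniform $u$ and $n<d/(2C_\nu)$ samples, (A.4) gives
$$1+\chi^2\le\mathbb E_{u,u'}\big(1+C_\nu(u\cdot u')^2\big)^n\le\mathbb E\,e^{C_\nu n(u\cdot u')^2}\le(1-2C_\nu n/d)^{-1/2}.$$
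The last step holds because the even moments of $u\cdot u'$ are at most those of $N(0,1/d)$. So the two cases cannot be distinguished unless $n=\Omega_\nu(d)$. ∎

*Proof of Corollary 9.* The upper bound is Theorem 8 with accuracy $\epsilon/3$.

For the lower bound, fix $k\ge\max\{4,2/\gamma\}$. Let $p_\pm(s)=2p_G(s)\mathbf 1_{\pm s>0}$. Choose a smooth function $g$ supported in $[1,2]$ with $\int s^jg=\int s^j(p_+-p_-)$ for $0\le j<k$. A nonnegative bump function times a suitable polynomial works, since the moment matrix of the bump is positive definite.

Let $y$ be a uniform sign and $z=ys$, with $s$ independent of $y$. Under $Q_0$, let $s$ have density $p_+$. Under $Q_1$, let it have density $(1-\eta)p_++\eta p_-+\eta g$, where $\eta>0$ is small. The moments of order less than $k$ agree, so Lemma 14 applies.

Under $Q_1$, the variable $z$ has density $p_G(z)+\frac\eta2g(|z|)$. It has mean zero and variance one, and it is log-concave for small $\eta$. For small $\eta$ the Bayes classifier is $\mathrm{sign}(z)$, and its error is $\eta$. Hence $\mathrm{OPT}_{\rm aff}$ is $0$ under $Q_0^u$ and $\eta$ under $Q_1^u$. Take $\epsilon=\eta$. ∎

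## B The Structure of the Polynomials

**Lemma 16.** Let $\Omega\ge1$, $\delta\in(0,1)$ and $q=\lceil e^{4\pi\Omega}(4\pi\Omega+\ln\frac1\delta)\rceil$. For each $|\omega|\le\Omega$ there is a polynomial $p_\omega$ of degree at most $q$, with coefficients continuous in $\omega$, such that
$$|e^{i\omega s}-p_\omega(s)|\le\delta e^{|s|/8}\quad\text{for all }s\in\mathbb R.$$

*Proof.* For $|\zeta|<1$, expand
$$\exp\Big(\frac{is}{2\pi}\,\mathrm{artanh}\,\zeta\Big)=\sum_{j\ge0}M_j(s)\zeta^j .$$
Since $\mathrm{artanh}\,0=0$, each $M_j$ is a polynomial of degree at most $j$. Since $|\mathrm{Im}\,\mathrm{artanh}\,\zeta|<\pi/4$, Cauchy's estimate gives $|M_j(s)|\le e^{|s|/8}$.

Put $\zeta=\tanh(2\pi\omega)$, so that $1-|\zeta|\ge e^{-4\pi\Omega}$. Truncating the series at degree $q$ leaves an error of at most $e^{|s|/8}e^{4\pi\Omega}\exp(-qe^{-4\pi\Omega})\le\delta e^{|s|/8}$. ∎

*Proof of Lemma 4.* Fix $t$ and write $b=b_t$. In both constructions $q_{t,j}\ge1$, so $L\ge T+2$ and $L\ge q_{T,0}\ge1/\rho_T\ge1/\epsilon$.

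**Log-concave marginals.** Apply Lemma 16 with $\Omega=1/b$ and $\delta=\beta b^2/64$. Integrate against $\chi$ as in (2.1) and take real parts. This approximates $\phi(s/b)$ to within $\delta e^{|s|/8}$. Integrating from $0$ to $s$ and multiplying by $2/b$ then approximates $\Psi(s/b)$ to within $(16\delta/b)e^{|s|/8}$.

In either case we obtain a polynomial $p$ of degree at most $q=\lceil e^{C/\rho_t}\rceil$ with $|F_t(s)-p(s)|\le\frac14\beta b\,e^{|s|/8}$. Set $P_t=p(s_0+\dots+s_t)$. Since $\|w_t\|\le2$, Cauchy–Schwarz and Lemma 18(1) give $\mathbb E[(1+|v\cdot x|)e^{|w_t\cdot x|/8}]\le4$. This proves (3.2).

We have $|p|\le2$ on $[-1,1]$, so its Chebyshev expansion gives $\|p\|_1\le e^{O(q)}$. Thus $\|P_t\|_1\le e^{O(q)}(t+1)^q\le e^{O(L^2)}$. Finally, $L_{t+1}\le(t+2)qL_t$, and so
$$\ln L\le\sum_{t\le T}\big(C/\rho_t+\ln(t+2)\big)=O(1/\epsilon).$$

**Strongly log-concave marginals.** Write $F_t(s)=f(s/b)$, where $f\in\{\phi,\Psi\}$. By (2.2), $|f^{(k)}(s)|\le\psi(s):=C/(1+s^2)$ for all $k\ge1$. Let $r_j=\rho_j/\rho_t$ and $q_j=\lceil C_3r_j^2\rceil$, where $C_3$ is a large constant. Define
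$$P_t(s_0,\dots,s_t)=\sum_{k_0<q_0,\dots,k_t<q_t}f^{(k_0+\dots+k_t)}(0)\prod_j\frac{(s_j/b)^{k_j}}{k_j!}.$$

Put $\xi_j=h_j\cdot x/b$ and $w_{-1}=0$. We expand one variable at a time, starting from the last. Let
$$R_j=\sum_{k_j<q_j,\dots,k_t<q_t}f^{(k_j+\dots+k_t)}(w_{j-1}\cdot x/b)\prod_{i\ge j}\frac{\xi_i^{k_i}}{k_i!}.$$
Then $R_{t+1}=F_t(w_t\cdot x)$ and $R_0=P_t(h_0\cdot x,\dots,h_t\cdot x)$. Use Taylor's theorem with integral remainder, together with $|\xi|^q/q!\le2^{-q}e^{2|\xi|}$. This gives
$$(1+|v\cdot x|)\,|R_{j+1}-R_j|\le2^{-q_j}\exp\Big(|v\cdot x|+2\sum_{i\ge j}|\xi_i|\Big)\ \mathbb E_\lambda\,\psi\Big(\frac{(w_{j-1}+\lambda h_j)\cdot x}b\Big),$$
where $\lambda$ has density $q_j(1-\lambda)^{q_j-1}$ on $[0,1]$.

The exponent has the form $\sum_i|v_i\cdot x|$ with $\sum_i\|v_i\|\le1+2r_j/(\kappa\beta)\le Cr_j$. By convexity, the exponential is at most a convex combination of terms $e^{|v'\cdot x|}$ with $\|v'\|\le Cr_j$.

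For $j\ge1$, regularity gives $\|w_{j-1}+\lambda h_j\|\in[\frac1{16},2]$. Lemma 19 then bounds the expectation of the right side by $b\,2^{-q_j}e^{Cr_j^2}$. For $j=0$ the same bound follows from $\psi\le C$, $\mathbb Ee^{|v'\cdot x|}\le Ce^{C\|v'\|^2}$ and $1/b=r_0/\beta$. Since $r_j^2\ge1+\kappa(t-j)$, these bounds sum to at most $\beta b$ when $C_3$ is large. This proves (3.2).

The coefficients satisfy $\|P_t\|_1\le Ce^{(t+1)/b}\le e^{O(L^2)}$. To bound $L$, let $\Sigma_t=\sum_{j\le t}\rho_j^2L_j$. By (3.3), $\rho_{t+1}^2L_{t+1}\le(1+2C_3)\Sigma_t$, so $\Sigma_{t+1}\le(2+2C_3)\Sigma_t$. Since $T=O(\ln\frac1\epsilon)$,
$$L\le(2+2C_3)^{T+1}/\rho_{T+1}^2=\epsilon^{-O(1)}.\qquad∎$$

**Lemma 17.** Let $\mathcal F$ be as in Section A.3. There is a finite set $\mathcal P$, depending only on $\tau$, of functions $p(s,y)$ that are polynomials in $s$ of degree $e^{O(\tau^{-2})}$, with the following property. Every $F\in\mathcal F$ is within $\tau/100$ of a member of $\mathcal P$ in the norm $\sup_{s,y}|F(s,y)|e^{-|s|/8}$.

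*Proof.* Put $\delta=\tau/400$. The set $\mathcal F$ has a finite $\delta$-net in this norm, consisting of piecewise linear members with breakpoints and values on a fine grid. Fix a member of the net and a label $y$.

Multiply the function by a $1$-Lipschitz cutoff that equals $1$ on $[-R,R]$ and vanishes outside $[-R-1,R+1]$, where $R=8\ln\frac1\delta$. This changes it by at most $\delta$ in the weighted norm. Next, convolve it with $\frac1b\phi(\cdot/b)$, where $b=c\tau^2$. The function is $\frac2\tau$-Lipschitz, so this changes it by at most $\delta$ as well.

By (2.1), the result is an integral of $e^{i\omega s}$ over $|\omega|\le1/b$, against a measure of total variation at most $(2R+2)/b$. Apply Lemma 16 with accuracy $\delta b/(2R+2)$ and take real parts. ∎

## C Useful Lemmas

**Lemma 18** ([LV07, KLT09, BL13]). Let $x$ be isotropic and log-concave, and let $v,v'$ be unit vectors.

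1. The density of $v\cdot x$ is at most $1$, and $\Pr(|v\cdot x|>s)\le e^{1-s}$. Consequently $\mathbb E|v\cdot x|\ge\frac14$, $\mathbb Ee^{|v\cdot x|/2}\le4$, and $\|v\cdot x\|_{L^k}\le ek$ for all integers $k\ge1$.
2. The projection of $x$ onto a two-dimensional subspace has a log-concave density $p$. It satisfies $p(z)\ge c$ for $\|z\|\le\frac19$, and $p(z)\le Ce^{-c\|z\|}$ for all $z$.
3. $\Pr(\mathrm{sign}(v\cdot x)\ne\mathrm{sign}(v'\cdot x))\le C\|v-v'\|$.
4. Every real log-concave random variable $\xi$ satisfies $\Pr(\xi\ge\mathbb E\xi)\ge1/e$.

**Lemma 19.** Let $\psi\ge0$ be integrable, $\|w\|\ge\frac1{16}$, $b>0$ and $v\in\mathbb R^d$. Under Assumption 1,
$$\mathbb E\,\psi(w\cdot x/b)\le Cb\|\psi\|_{L^1},\qquad\mathbb E\big[\psi(w\cdot x/b)(v\cdot x)^2\big]\le Cb\|\psi\|_{L^1}\|v\|^2 .$$
If Assumption 2 also holds, then
$$\mathbb E\,e^{|v\cdot x|}\le Ce^{C\|v\|^2},\qquad\mathbb E\big[\psi(w\cdot x/b)e^{|v\cdot x|}\big]\le Cb\|\psi\|_{L^1}e^{C\|v\|^2}.$$

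*Proof.* Project onto a plane containing $w$ and $v$, with $z_1=\hat w\cdot x$. Then $|v\cdot x|\le\|v\|\|z\|$ and $\int\psi(\|w\|z_1/b)\,dz_1\le16b\|\psi\|_{L^1}$. By Lemma 18(2), $\int(1+\|z\|^2)p(z)\,dz_2\le C$ for every $z_1$. This gives the first two bounds.

Under Assumption 2, Prékopa's theorem shows that $p$ is $\alpha$-strongly log-concave. By Lemma 18(2), its mode $z^*$ has $\|z^*\|\le C$ and $p(z^*)\le C$. Hence
$$p(z)\le p(z^*)e^{-\alpha\|z-z^*\|^2/2}\le Ce^{-\alpha\|z\|^2/4}.$$
It follows that $e^{\|v\|\|z\|}p(z)\le Ce^{2\|v\|^2/\alpha}e^{-\alpha\|z\|^2/8}$, which gives the last two bounds. ∎

**Lemma 20.** If $X\ge0$ has a log-concave density and $\mathbb EX\le M$, then $\mathbb E(X-a)_+\le Me^{-a/M}$ for all $a\ge0$.

*Proof.* By Prékopa's theorem, $g(a)=\mathbb E(X-a)_+$ is log-concave. Let $\mu=\mathbb EX$. Since $g(0)=\mu$ and $g'(0)=-1$, the tangent line to $\ln g$ at $0$ gives $g(a)\le\mu e^{-a/\mu}$. The right side is increasing in $\mu$. ∎
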